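\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spec}{\mathscr{S}}
\newcommand{\gen}{\mathscr{L}}
\newcommand{\out}{\mathcal{Z}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Lag}{Lag}

\begin{document}

\begin{frontmatter}

\title{{\bf A short proof for the exact homotopy algorithm in degenerate semidefinite programming}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
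A semidefinite program asks for the minimum of a linear form on the set where a symmetric pencil of size $m$ in $n$ variables is positive semidefinite. Henrion, Naldi and Safey El Din showed that, for any pencil and a generic linear form, a symbolic homotopy finds the minimizer exactly, with polynomially many arithmetic operations when $m$ or $n$ is fixed.

We give a simpler proof. Correctness follows from convexity and Slater's condition, for every positive definite direction of perturbation. For the complexity, we solve the Lagrange equations by hand and apply Sard's theorem to one explicit map between affine spaces of equal dimension. This also removes a factor $\binom mr$ from the cost of treating rank $r$.
\end{abstract}

\begin{keyword}
Semidefinite programming \sep Exact computation \sep Symbolic homotopy \sep Sard's theorem
\end{keyword}

\end{frontmatter}

\section{Introduction}

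Fix rational symmetric $m\times m$ matrices $A_0,\dots,A_n$ and a rational linear form $\ell(x)=\ell_1x_1+\dots+\ell_nx_n$. Write $A(x)=A_0+\sum_k x_kA_k$. We consider the semidefinite program (SDP)
\begin{equation}\label{sdp}
\inf\{\ell(x) : x\in\spec(A)\},\qquad \spec(A)=\{x\in\RR^n : A(x)\succeq0\}.
\end{equation}
The spectrahedron $\spec(A)$ may be empty, unbounded, or without interior.

The algorithm \textsc{DegenerateSDP} of \citet{HNS21} replaces $A$ by $A+\eps B$ with $B\succ0$, computes the curve traced by the critical points of $\ell$, and lets $\eps$ tend to $0$. The main result of that paper has two halves, Theorems 11 and 12 of its extended version. For generic $\ell$ and $B$, the resulting finite set contains the minimizer of \eqref{sdp}, and its computation has a cost essentially quadratic in a multilinear B\'ezout number. This note proves both halves by a shorter route.

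\subsection{State of the art}

Numerical methods restore an interior by perturbing the constant term; \citet{TLMO} study the limits of such perturbations. On the exact side, \citet{PK} decide feasibility in polynomial time for fixed $m$ or $n$. They rely on general decision procedures over the reals, with unspecified constants in the exponents. Explicit bounds were obtained for generic pencils by \citet{HNS16} and \citet{Nal}. The hybrid method of \citet{KNZ} certifies feasibility of degenerate instances from a good approximate solution.

The only proof we know of the result above is the original one. It shows by induction on dimension that generic linear images of closed semialgebraic sets are closed. It then compares $\spec(A)$ with an infinitesimal deformation over real Puiseux series, and runs two transversality arguments, one for incidence varieties and one for Lagrange systems. It also imports results on critical points and degrees from earlier papers of its authors.

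The ideas we use instead are known in other contexts. Generic uniqueness of minimizers through differentiability of the value function is classical; see \citet{DL} and, for the semialgebraic case, \citet{BDL}. The dimension count for complementary pairs of matrices appears in \citet{NRS}; see also \citet{AHO}. \citet{DIL} derive generic regularity in optimization from a Sard theorem in equal dimensions. Our cost analysis keeps the plan of \citet{HNS21}: solve one fibre, lift it, and pass to the limit. It borrows the normalization of multipliers from \citet{HNS16}, the use of Chow forms for degree bounds from \citet{Sch}, and the treatment of limits from \citet{RRS}.

\subsection{Outline of the main contributions}

\begin{itemize}
\item We prove correctness (Theorem~\ref{thm:correct}) for every $B\succ0$. The proof needs only Sections~\ref{sec:prelim} and~\ref{sec:crit}, which rest on two textbook facts: generic differentiability of semialgebraic functions, and existence of multipliers under Slater's condition.
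\item We replace both transversality arguments by a block matrix computation and Sard's theorem (Proposition~\ref{prop:reg}).
\item We prove the complexity bound without its factor $\binom mr$ (Theorem~\ref{thm:cost}). The only algorithms quoted are general-purpose routines for polynomials.
\end{itemize}

Two points in the original wording need correction. First, the minimizers of the perturbed problems lie on the homotopy curve, and in general not in the finite output (Example~\ref{ex:one}). Second, the condition under which the critical points form a curve must be imposed on the pair $(B,\ell)$, since no product of two Zariski open sets suffices (Example~\ref{ex:two}). This does not restrict the input further: for generic $\ell$, a generic $B$ works, and the algorithm draws $B$ after reading $\ell$.

\subsection{General notation}

We identify $\ell$ with its vector of coefficients. A solution of a square polynomial system is \emph{nonsingular} if the Jacobian matrix is invertible there. Equivalently, it has no nonconstant extension to a solution over the dual numbers $\CC[\delta]/(\delta^2)$. For a rank $r\in\{1,\dots,m-1\}$ we put
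\[
p=m-r,\qquad e=rp,\qquad c=e+\tbinom{p+1}2,\qquad N=c+e+n .
\]
Costs count arithmetic operations in $\QQ$, and $\Ot$ hides polylogarithmic factors.

\section{Preliminaries}\label{sec:prelim}

We first show that a generic objective has at most one minimizer, and that this minimizer is stable under perturbation.

\begin{lemma}\label{lem:unique}
There is a non-empty Zariski open set $\gen\subset\CC^n\setminus\{0\}$, depending only on $A$, with the following property. If $\spec(A)\ne\emptyset$ and $\ell\in\gen\cap\RR^n$ is bounded below on $\spec(A)$, then \eqref{sdp} has exactly one minimizer.
\end{lemma}

\begin{proof}
The value $v(\ell)$ of \eqref{sdp} is a semialgebraic function on the semialgebraic set where it is finite. By $C^1$ cell decomposition \citep[Ch.~7]{vdD}, it is finite and differentiable near every point of that set outside some proper algebraic subset. Let $\gen$ be the complement of this subset and of $0$.

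For $\ell$ as in the statement and some $\eta>0$, all the forms $\ell\pm\eta x_i$ are bounded below on $\spec(A)$. Hence the sublevel sets of $\ell$ on $\spec(A)$ are compact, and a minimizer exists. If $x^*$ is a minimizer, the function $\ell'\mapsto\ell'(x^*)-v(\ell')$ is nonnegative and vanishes at $\ell$. So $x^*=\nabla v(\ell)$.
\end{proof}

\begin{lemma}\label{lem:limit}
Let $B\succ0$, and suppose that \eqref{sdp} has a unique minimizer $x^*$. For small $\eps>0$ the form $\ell$ has minimizers on $\spec(A+\eps B)$, and they tend to $x^*$ as $\eps\to0$.
\end{lemma}

\begin{proof}
The closed convex sets
\[
K_\eps=\{x\in\spec(A+\eps B) : \ell(x)\le\ell(x^*)\}
\]
decrease to $\{x^*\}$ as $\eps$ decreases to $0$. Take any sphere centred at $x^*$. By compactness it misses $K_\eps$ for small $\eps$, and by convexity it then encloses $K_\eps$. So $K_\eps$ is compact, minimizers exist, and they lie inside the sphere.
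\end{proof}

\section{Homotopy for semidefinite systems}

\subsection{Critical points of the perturbed problems}\label{sec:crit}

Fix $r$ and a subset $\iota\subset\{1,\dots,m\}$ of size $p$, and reorder the indices so that $\iota$ comes first. For a symmetric matrix $C$ put
\[
X=A(x)+C,\qquad Y=\begin{pmatrix}I_p\\ W\end{pmatrix},\qquad
\Lambda=\begin{pmatrix}T\\ V\end{pmatrix},\qquad G_k=\tr(\Lambda^\top A_kY).
\]
Here $W$ and $V$ are unknown $r\times p$ matrices, and $T$ is an unknown lower triangular $p\times p$ matrix. The \emph{Lagrange system} $\Lag_{r,\iota}(A+C)$ states that the gradient of $\tr(\Lambda^\top XY)-\ell(x)$ vanishes:
\begin{equation}\label{lag}
(XY)_{ij}=0\ \ (i\ge j),\qquad (X\Lambda)_{ij}=0\ \ (i>p),\qquad G_k=\ell_k\ \ (1\le k\le n).
\end{equation}
The three groups have $c$, $e$ and $n$ equations, in $N$ unknowns altogether. This is the system of \citet[Sec.~3]{HNS21} in its reduced form. A solution has \emph{rank $r$} if $\rank X=r$.

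Consider the pairs $(\eps,x)\in\CC^{1+n}$ such that $x$ is part of a solution of rank $r$ of $\Lag_{r,\iota}(A+\eps B)$ for some $\iota$. Take their Zariski closure and discard the irreducible components on which $\eps$ is constant; the discarding affects finitely many values of $\eps$. Call the result $\Gamma_r$, and put $\Gamma=\Gamma_1\cup\dots\cup\Gamma_{m-1}$.

\begin{lemma}\label{lem:mult}
Suppose that the columns of $Y$ form a basis of $\ker X$, and that a symmetric matrix $U$ satisfies
\begin{equation}\label{kkt}
XU=0,\qquad \tr(A_kU)=\ell_k\quad(1\le k\le n).
\end{equation}
Then $x$ is part of a solution of rank $r$ of \eqref{lag}.
\end{lemma}

\begin{proof}
Since $U$ is symmetric with columns in $\ker X$, we have $U=YSY^\top$ with $S$ symmetric. Take $T$ lower triangular with $T+T^\top=2S$, and $\Lambda=YT$. Then $X\Lambda=0$ and $G_k=\tr(SY^\top A_kY)=\ell_k$.
\end{proof}

\begin{proposition}\label{prop:crit}
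Let $B\succ0$ and $\ell\ne0$, and suppose that $A(x)\ne0$ for all $x\in\RR^n$. For small $\eps>0$, every minimizer $x$ of $\ell$ on $\spec(A+\eps B)$ satisfies $(\eps,x)\in\Gamma$.
\end{proposition}

\begin{proof}
If $\spec(A+\eps B)$ is empty for one $\eps>0$, it is empty for all smaller ones and we are done. Otherwise Slater's condition holds for every $\eps>0$, because $A+\eps B$ is positive definite on $\spec(A+\frac\eps2B)$. A minimizer $x$ therefore has a multiplier: a matrix $U\succeq0$ satisfying \eqref{kkt} with $X=A(x)+\eps B$ \citep[Sec.~5.9]{BV}.

Let $r=\rank X$. As $\ell\neq0$, we have $U\ne0$, so $r<m$. The values of $\eps$ for which $A(x)+\eps B=0$ is solvable form an affine subspace of $\RR$ that misses $0$, hence at most one point. So $r>0$ for small $\eps$. For some $\iota$ the space $\ker X$ has a basis of the form $Y$, and Lemma~\ref{lem:mult} applies.
\end{proof}

\subsection{Regularity of the Lagrange systems}

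The rest of this section serves only to compute $\Gamma$.

\begin{proposition}\label{prop:reg}
There is a nonzero polynomial $\Delta(C,\ell)$, depending only on $A$, such that the following holds when $\Delta(C,\ell)\ne0$. For all $r$ and $\iota$, the solutions of rank $r$ of \eqref{lag} are nonsingular, satisfy $T_{11}\ne0$, and have distinct $x$-parts. The finite set of these $x$-parts does not depend on $\iota$. Moreover $\ell_1\neq0$.
\end{proposition}

\begin{proof}
Write $X=\left(\begin{smallmatrix}P&R^\top\\ R&D\end{smallmatrix}\right)$ with $D$ of size $r$. The last $r$ rows of $XY$ vanish exactly when $R=-DW$. Its first $p$ rows then form the symmetric matrix $P-W^\top DW$. So the first group in \eqref{lag} is equivalent to
\[
X=M^\top DM,\qquad M=\begin{pmatrix}-W&I_r\end{pmatrix}.
\]
Then $\rank X=\rank D$, and the second group reads $D(V-WT)=0$. For invertible $D$ this means $\Lambda=YT$. Thus the solutions of rank $r$ correspond to the points with $\det D\ne0$ in the fibre over $(C,\ell)$ of the polynomial map
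\[
\Phi(x,D,W,T)=\Big(M^\top DM-A(x),\ \big(\tr(T^\top Y^\top A_kY)\big)_{1\le k\le n}\Big).
\]
The same computation is valid over the dual numbers, so a solution is nonsingular whenever $d\Phi$ is injective at the corresponding point.

The source and the target of $\Phi$ have the same dimension:
\[
n+\tbinom{r+1}2+rp+\tbinom{p+1}2=\tbinom{m+1}2+n .
\]
By Sard's theorem the critical values of $\Phi$, a constructible set, lie in an algebraic hypersurface. For dimension reasons, so does the image of the set where $T_{11}$ or a $p\times p$ minor of $Y$ vanishes. Let $\Delta$ be the product of $\ell_1$ and of equations for these hypersurfaces, over all $r$ and $\iota$.

If $\Delta(C,\ell)\ne0$, the solutions of rank $r$ are nonsingular, hence finite in number. The point $x$ determines $Y$ through $\ker X$. It then determines $\Lambda$, since the equations are affine in $\Lambda$ and have finitely many solutions. Finally, $U=\frac12Y(T+T^\top)Y^\top$ satisfies \eqref{kkt} and no $p\times p$ minor of $Y$ vanishes, so Lemma~\ref{lem:mult} applies to $x$ for every $\iota$.
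\end{proof}

\subsection{The degree of the homotopy curve}

Let $B$ and $\ell$ be rational with $\Delta(B,\ell)\ne0$. Then $\Delta(\eps B,\ell)\ne0$ for all but finitely many $\eps$. So $\Gamma_r$ is a curve or is empty, and a single $\iota$ suffices to define it.

Let $F$ be the system obtained from $\Lag_{r,\iota}(A+\eps B)$ by setting $T_{11}=1$ and replacing the last group by $\ell_1G_k=\ell_kG_1$ for $k\ge2$. Call a solution of $F$ \emph{admissible} if $G_1\det D\ne0$. When $\Delta(\eps B,\ell)\ne0$, the inverse rescalings $\Lambda\mapsto\Lambda/T_{11}$ and $\Lambda\mapsto\ell_1\Lambda/G_1$ match the solutions of rank $r$ with the admissible ones, also over the dual numbers. The admissible solutions are then nonsingular.

The unknowns of $F$ form blocks $x,W,\Lambda$ of sizes $n,e,c-1$. There are $c$ equations in $(x,W)$, $e$ in $(x,\Lambda)$ and $n-1$ in $(W,\Lambda)$, each affine in each of its two blocks. An \emph{assignment} sends every equation to one of its two blocks, so that no block receives more equations than its size. The number of assignments is the multilinear B\'ezout number
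\[
\theta=\theta_r=\sum_k\binom c{n-k}\binom ek\binom{n-1}{c-1-e+k}.
\]
Such a number bounds the number of isolated solutions of a square system \citep[Prop.~3]{SS}. This $\theta$ is the one in the cost bound of \citet{HNS21}. Let $\theta'$ be the number of assignments in which at most one equation may be left out.

\begin{lemma}\label{lem:theta}
If $\theta\ne0$, then $\binom{p+1}2\le n$, $\ \theta\le\binom{m^2+n}n^2$ and $\theta'\le N^2\theta$.
\end{lemma}

\begin{proof}
The $c$ equations in $(x,W)$ must fit into these two blocks, so $c\le n+e$. This is the first claim. The block $x$ receives $n$ of $c+e\le m^2$ equations. These, and the destinations of the $n-1$ equations in $(W,\Lambda)$, determine the assignment. Hence $n\le m^2$ and $\theta\le2^n\binom{m^2}n\le\binom{2n}{n}\binom{m^2}n\le\binom{m^2+n}n^2$.

Now let one equation $E$ be left out, so that one block has a vacancy. If it is a block of $E$, put $E$ there. If not, some equation involving that block is assigned elsewhere, because $\theta\ne0$. Move that equation to the vacancy and put $E$ in its place. We obtain a full assignment, from which the partial one is recovered by naming at most two of the $N-1$ equations. So $\theta'\le\theta+(N-1)^2\theta$.
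\end{proof}

Let $\xi_1,\dots,\xi_d$ be the branches of $\Gamma_r$, seen as vectors of algebraic functions of $\eps$; here $d\le\theta$. For a linear form $h$ in $x$, and with the convention $\xi_{j0}=1$, put
\begin{equation}\label{param}
q=\prod_{j}\big(t-h(\xi_j)\big),\qquad
q_i=q\sum_{j}\frac{\xi_{ji}}{t-h(\xi_j)}\quad(0\le i\le n).
\end{equation}
If $h$ separates the branches, then $q=0$, $x_i=q_i/q_0$ parametrizes $\Gamma_r$.

\begin{proposition}\label{prop:deg}
For rational $h$, the coefficients in $t$ of $q$ and of the $q_i$ are quotients of polynomials in $\QQ[\eps]$ of degree at most $\theta$.
\end{proposition}

\begin{proof}
Treat the coefficients $h_i$ of $h$ as variables. By Galois invariance $q\in\QQ(\eps)[t,h]$. Write $q=H/a$, where $a\in\QQ[\eps]$ is the least common denominator. Then $a$ is the leading coefficient of $H$ in $t$, while $q_0=\partial q/\partial t$ and $q_i=-\partial q/\partial h_i$ for $i\geq1$. It suffices to show that $\deg_\eps H\le\theta$.

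The polynomial $H$ is squarefree and has no nonconstant factor in $\CC[\eps]$. For generic $(t,h)$ it therefore has $\deg_\eps H$ distinct roots $\eps$, which avoid any given finite set. Each root gives an admissible solution of $F$ with $h(x)=t$. This is an isolated solution of the system $F=0$, $h(x)=t$ in the unknowns $(\eps,x,W,\Lambda)$, since $F=0$ is locally a graph over $\eps$ and no $h(\xi_j)$ is identically $t$. Add $\eps$ to the block $x$. The new equation can only be assigned to this block, so the B\'ezout number is again $\theta$.
\end{proof}

\section{Algorithm}

\subsection{Description}

A \emph{parametrization} of a finite subset of $\CC^n$ is a list $(q_0,\dots,q_n,q)$ in $\QQ[t]$, with $q_0$ and $q$ coprime, such that the points of the subset are the values of $(q_1/q_0,\dots,q_n/q_0)$ at the roots of $q$. In our notation \textsc{DegenerateSDP}$(A,\ell)$ runs as follows.

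\begin{enumerate}
\item Choose a rational matrix $B\succ0$.
\item For each $r$, compute the curve $\Gamma_r$ (routines {\sf ODP} and {\sf UNION}) and a parametrization $Q_r$ of its limit points as $\eps\to0$ (routine {\sf CUT}).
\item Return $Q=[Q_1,\dots,Q_{m-1}]$ if one of the points so described lies in $\spec(A)$, and the empty list otherwise.
\end{enumerate}
The set $Z(Q)$ described by $Q$ is thus
\[
\out=\{x\in\CC^n : (0,x)\in\Gamma\}.
\]

\begin{theorem}\label{thm:correct}
Let $A$ be any pencil, let $\ell\in\gen\cap\QQ^n$, and let $B\succ0$.
\begin{enumerate}
\item If $A(x^*)=0$ for some $x^*\in\RR^n$, then either $x^*$ minimizes $\ell$ on $\spec(A)$ or $\ell$ is unbounded below there.
\item Otherwise, every minimizer of \eqref{sdp} lies in $\spec(A)\cap\out$. If $\spec(A)\ne\emptyset$ and $\ell$ is bounded below on it, then $\spec(A)\cap\out$ contains a minimizer. For small $\eps>0$, the fibre of $\Gamma$ over $\eps$ contains all minimizers of $\ell$ on $\spec(A+\eps B)$.
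\end{enumerate}
\end{theorem}

\begin{proof}
In the first case $\spec(A)-x^*$ is a cone, and a linear form on a cone is nonnegative or unbounded below.

In the second case the last assertion is Proposition~\ref{prop:crit}. For the other two we may assume that $\spec(A)\ne\emptyset$ and that $\ell$ is bounded below on it. By Lemma~\ref{lem:unique} there is exactly one minimizer $x^*$. By Lemma~\ref{lem:limit} it is the limit of minimizers $x_\eps$ on $\spec(A+\eps B)$. The points $(\eps,x_\eps)$ lie in the closed set $\Gamma$, so $(0,x^*)\in\Gamma$.
\end{proof}

The original statement assumes for the last assertion that $\ell$ is proper on $\spec(A)$. This assumption is not needed.

\subsection{Complexity analysis}

Besides fast univariate arithmetic, gcds and Pad\'e approximation \citep{GG}, we use three general routines. Let $L$ be the length of a straight-line program that evaluates $F$.

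\begin{itemize}
\item \emph{Solving} \citep[Prop.~5]{SS}. Take a square system over $\QQ$ with the block degrees of $F$, evaluated in $L$ operations. A parametrization of its nonsingular solutions can be computed in $\Ot(\theta\theta'(L+N^2)N)$ operations, with probability of success at least $7/8$.
\item \emph{Lifting} (\citealp[Sec.~4]{GLS}; \citealp{Sch}). Take a parametrization of $d$ nonsingular solutions of $F$ at $\eps=\eps_0$, in which $t$ is the value of a separating linear form. Newton iteration gives the corresponding parametrization of the power series solutions through them, modulo $(\eps-\eps_0)^\kappa$, in $\Ot((NL+N^4)d\kappa)$ operations.
\item \emph{Signs} \citep[Cor.~1]{Per}. The sign vectors of $s$ univariate polynomials at the real roots of a nonzero one, all of degree at most $d$, can be computed in $\Ot(sd^2)$ operations.
\end{itemize}
As in \citet{HNS21}, the algorithm makes generic auxiliary choices, and we count the cost of producing $Q$, not that of isolating its real roots.

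\begin{theorem}\label{thm:cost}
If $\Delta(B,\ell)\ne0$, then $\out$ is finite, and the output of \textsc{DegenerateSDP} can be computed by a probabilistic algorithm in
\[
\Ot\Big(n\sum_{r=1}^{m-1}r(m-r)\,N^4\,\theta_r^2\Big)
\]
operations. Here $N\le n+m^2$ and $\theta_r\le\binom{m^2+n}n^2$, so the cost is polynomial when either $m$ or $n$ is fixed.
\end{theorem}

\begin{proof}
Fix $r$ and one $\iota$. If $\theta=0$ then $\Gamma_r$ is empty, so assume $\theta\ne0$. Lemma~\ref{lem:theta} gives $p\le n$ and $N\le2n+2e\le4ne$. Forming $X$, $XY$, $X\Lambda$ and $Y\Lambda^\top$ shows that $L=O(nm^2)$. Since $m\le2e$ and $m\le N$, we get
\[
L+N^2=O(neN).
\]
It follows that each cost below is $\Ot(neN^4\theta^2)$. Choose a rational number $\eps_0>0$ and a rational linear form $h$ in $x$, both generic.

\emph{One fibre.} Solve $F$ at $\eps_0$. By Lemma~\ref{lem:theta} this costs $\Ot(N^3(L+N^2)\theta^2)$. Remove the solutions with $G_1\det D=0$ by a gcd, at cost $\Ot((L+m^4)\theta)$. Make $h$ the separating form by summing $h^k$ and $wh^k$ over the remaining solutions, for all $k\le d$ and all unknowns $w$. These traces cost $\Ot(N\theta^2)$. They give $q$ by Newton's identities, and the numerators by expanding the sums in \eqref{param} in powers of $1/t$.

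\emph{The curve.} Lift to precision $2\theta+1$, at cost $\Ot((NL+N^4)\theta^2)$. By Proposition~\ref{prop:deg}, Pad\'e approximation now recovers \eqref{param} exactly, at cost $\Ot(n\theta^2)$.

\emph{The limit.} Expand the branches at $\eps=0$. The bounded ones converge to the points $x$ of the fibre of $\Gamma_r$ over $0$, each $x$ being the limit of $\mu_x\ge1$ branches. Being generic, $h$ separates these points and does not vanish on the leading coefficient of any unbounded branch. The term of such a branch in \eqref{param} therefore tends to a constant, which is $0$ for $i=0$. Hence
\[
R_i(t):=\lim_{\eps\to0}\frac{q_i}q=\gamma_i+\sum_x\frac{\mu_x\,x_i}{t-h(x)}
\qquad(x_0=1,\ \gamma_0=0),
\]
with constants $\gamma_i$. To compute $R_i$, divide $q$ and $q_i$ by $\eps^\nu$, where $\nu$ is the order of $q$ at $\eps=0$, and set $\eps=0$. Let $\bar q$ be the reduced denominator of $R_0$. Comparing residues shows that $Q_r=(\bar qR_0,\dots,\bar qR_n,\bar q)$ parametrizes the fibre. This costs $\Ot(n\theta^2)$.

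\emph{Feasibility.} A real point $x$ lies in $\spec(A)$ exactly when all coefficients of $\det(sI_m+A(x))$ are nonnegative. Computing them modulo $\bar q$ and determining their signs costs $\Ot((L+m^4)\theta+m\theta^2)$.
\end{proof}

\begin{remark}
A non-empty output does not certify that $\ell$ is bounded below (Example~\ref{ex:one}), but one more sign test decides this. Assume the hypotheses of both theorems, in case 2 with $\spec(A)\ne\emptyset$. Then $\ell$ is bounded below if and only if, for some $r$, a real solution of rank $r$ of $\Lag_{r,\iota}(A+\eps_0B)$ has $T+T^\top\succeq0$. Indeed, such a solution gives $U\succeq0$ in \eqref{kkt}, whence $\ell\ge-\tr(A_0U)$ on $\spec(A)$. Conversely, if $x^*$ is the minimizer, then $x^*+s(K_{\eps_0}-x^*)\subset K_{s\eps_0}$ for $0<s<1$. So $K_{\eps_0}$ is compact, $\ell$ has a minimizer on $\spec(A+\eps_0B)$, and the proof of Proposition~\ref{prop:crit} gives the required solution.
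\end{remark}

\section{Examples}

These examples justify the two corrections announced in the introduction. The proofs above do not use them.

\begin{example}\label{ex:one}
Let $A=\operatorname{diag}(x_1,1)$, $\ell=x_1$ and $B=(b_{ij})\succ0$. Then $\Gamma$ is the curve
\[
x_1=-\eps b_{11}+\frac{\eps^2b_{12}^2}{1+\eps b_{22}},
\]
and $\out=\{0\}$. For $\eps>0$ the perturbed minimizer is negative, so it lies on $\Gamma$ but not in $\out$. The form $-x_1$ gives the same $\Gamma$ and the same output, although it is unbounded below on $\spec(A)$.
\end{example}

\begin{example}\label{ex:two}
Let $m=n=4$, $x'=(x_1,x_2,x_3)^\top$, and
\[
A(x)=\begin{pmatrix}x_4I_3&x'\\ {x'}^\top&1\end{pmatrix},\qquad
B=\begin{pmatrix}B'&b\\ b^\top&\beta\end{pmatrix}\succ0,\qquad
\ell=w^\top x'+\ell_4x_4 .
\]
Suppose that $w$ is an eigenvector of $B'$ for a simple eigenvalue $\mu$, and put $J=B'-\mu I_3$. For $\eps>0$, let $y\in\CC^3$ run over the conic $w^\top y=0$, $\eps\,y^\top Jy=1+\eps\beta$. Put $x_4=-\eps\mu$ and $x'=-\eps(b+Jy)$. Then $A(x)+\eps B$ has rank $2$, with kernel spanned by the vectors $u=(w,0)$ and $u'=(y,1)$. The matrix
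\[
U=\frac{\ell_4}{w^\top w}\,uu^\top+\frac12\big(u{u'}^\top+u'u^\top\big)
\]
satisfies \eqref{kkt}. Distinct $y$ give distinct $x$, so by Lemma~\ref{lem:mult} the set $\Gamma_2$ is not a curve.

Such rational pairs $(B,\ell)$ occur in every product of two non-empty Zariski open sets. To see this, take $B'=\mu I_3+\Pi S\Pi$ with $\Pi=(w^\top w)I_3-ww^\top$ and $S$ symmetric, and regard $(S,\mu,w,b,\beta,\ell_4)$ as free parameters. Every real symmetric $B$ arises in this way, and so does every $\ell$. Membership of $B$ and of $\ell$ in the given sets, $w\ne0$, and simplicity of $\mu$ are therefore non-empty Zariski open conditions on the parameters. They hold together at some rational point of the non-empty Euclidean open set where $B\succ0$.
\end{example}

\end{document}
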